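# A short proof of root-n normality in semiparametric sensitivity analysis for unmeasured confounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nabi et al. (2024) estimate the average causal effect under a general class of tilting models for unmeasured confounding. Their main theorem says that a one-step, split sample, truncated estimator is asymptotically normal at the parametric rate. We give an elementary proof. Viewing the correction for normalization as a Lagrange multiplier reduces the bias calculation to one Taylor expansion. Conditioning on the held-out covariates means that the single index fit has to be controlled at only finitely many points. Truncation is handled by counting the observations it changes. The influence function follows as a by-product. We state the required uniformity conditions explicitly and show by example that the theorem can fail without them.

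**KEYWORDS:** causal inference; Lagrange multiplier; sample splitting; single index model; truncation.

## 1 INTRODUCTION

The average causal effect (ACE) of a binary treatment $T$ is the difference between the means of the potential outcomes $Y(1)$ and $Y(0)$. Observations of $Z=(X,T,Y)$, with $Y=Y(T)$, determine it if both treatments occur at every covariate value and $Y(t)\perp T\mid X$. The data cannot confirm this independence. In a study of maternal smoking and birth weight, for example, smokers and non-smokers with the same recorded covariates may differ in nutrition.

Nabi et al. (2024) therefore specify a density ratio between the laws of $Y(t)$ in the two treatment groups. Their Theorem 2 justifies Wald intervals for the resulting ACE. Their argument derives an influence function, obtains a formula for the remainder of its von Mises expansion, and establishes a convergence rate for a single index smoother that is uniform in the covariates.

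We replace the first two steps by one deterministic inequality at a fixed covariate value (Lemma 1). In place of the third, we prove a bound at the held-out covariates using Bernstein's inequality (Lemma 2). The proof never differentiates the normalizing functional, and it needs no information about the size of the truncation threshold.

Section 2 reviews earlier work, Section 3 gives the model, and Section 4 states the results. A discussion follows in Section 5. Appendices A–C contain the whole proof. Appendix D examines the hypotheses and is not used in the proof.

## 2 PRIOR WORK ON INFERENCE IN TILTING MODELS

### 2.1 Models and estimators

Exponential tilting was proposed for this problem by Robins et al. (2000) and studied further by Franks et al. (2020). For that tilt, the bias of the one-step estimator factors exactly (Rotnitzky et al., 2021). Scharfstein et al. (2021), the preprint version of Nabi et al. (2024), used such a factorization to treat the untruncated estimator. The journal version covers general tilts and truncation, and it is the version we prove. The model, influence function, and estimator below are all theirs. Our account of their argument rests on the journal article and the main text of the preprint; we have not consulted their appendices.

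### 2.2 Proof techniques

The tools we combine are standard. Adding a multiple of an estimating equation to remove first-order dependence on a nuisance parameter goes back to Neyman (1959). Related dual variables appear in work on sensitivity bounds (Tan, 2022; Dorn et al., 2024). The product form of the bias under augmented inverse weighting comes from the literature following Robins et al. (1994). Conditional moment bounds after sample splitting are used by Schick (1986), Chernozhukov et al. (2018), and Kennedy (2022). Applying Bernstein's inequality on a grid is customary in kernel smoothing (e.g., Hansen, 2008). The truncation rule is that of Wang et al. (2021).

## 3 SENSITIVITY ANALYSIS MODEL AND IDENTIFICATION

### 3.1 Notation

We observe $n$ independent copies of $Z\sim P$, with $X\in\mathbb R^p$. We fix the arm $t$ and its sensitivity parameter $\gamma_t$, and usually suppress both. Put $A=I(T=t)$ and $\pi(x)=P(T=t\mid X=x)$. Let $F_x$ be the law of $Y$ given $T=t$ and $X=x$.

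For a measure $G$ on the range of $Y$, write $Gg=\int g\,dG$ and let $\|G\|$ be its total variation norm. The constants $c$ and $C$, and those implicit in $O(\cdot)$, do not depend on $x$, $y$, or $n$.

The sample is divided, independently of the data, into a fixed number $K\ge2$ of splits $\mathcal I_k$. Their sizes satisfy $n_k/n\to1/K$. For a given $k$, the observations in $\mathcal I_k$ are *held out* and the others form the *training sample*.

### 3.2 Model

The law of $Y(t)$ given $T=1-t$ and $X=x$ is assumed to be

$$
q\{y,x;h(F_x)\}\,dF_x(y),\qquad h(G)=H\{G\rho(\cdot,x)\}. \tag{1}
$$

The functions $q\ge0$, $H$, and $\rho=(\rho_1,\dots,\rho_J)$ are specified, and $\rho$ is bounded. At a given $x$, let $q_G(y)$ and $q'_G(y)$ be the values of $q(y,x;u)$ and $\partial_uq(y,x;u)$ at $u=h(G)$. The functional $h$ normalizes the tilt, so that

$$
Gq_G=1 \tag{2}
$$

for every $G$ at which it is evaluated. This includes fitted laws, which are signed measures of mass one if the smoothing kernel takes negative values.

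The exponential tilt has $q=e^{s(y,x)}/u$ and $h(G)=Ge^s$. The tail-matching tilt of Nabi et al. has the form $q=1-\ell(y)+u\,\ell(y)e^{s(y)}$, with $h(G)=G\ell/G(\ell e^s)$. In both cases (2) is an algebraic identity.

We assume the following.

- **(A1)** $Y$, $q_{F_x}$, and $q'_{F_x}$ are uniformly bounded.
- **(A2)** $H$ has a bounded gradient, and $q$ has a bounded second derivative in $u$. It suffices that these bounds hold on balls of fixed radius around $F_x\rho$ and $h(F_x)$.
- **(A3)** $\pi(x)$, $1-\pi(x)$, and $|F_xq'_{F_x}|$ are bounded away from zero.

**Remark 1** These are the hypotheses of Nabi et al., read uniformly in $x$. Their statement does not list the bounds on $q$ and $q'$, and it asks only that the quantities in (A3) be nonzero almost surely. For $\pi$, uniformity is automatic in a logistic additive model with bounded components. Appendix D shows that the theorem can fail if either the bounds on the tilt or the lower bound on $|F_xq'_{F_x}|$ is omitted. Both tilts above qualify when $s$ is bounded and $\ell$ is positive and continuous.

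### 3.3 Identification

Put $m_G=G(Yq_G)$. Under (1), $\mathbb E[Y(t)]$ equals

$$
\psi_t(P)=\mathbb E\{AY+(1-A)m_{F_X}\},
$$

and the ACE is $\psi_1(P)-\psi_0(P)$.

## 4 INFERENCE

At a given $x$, define

$$
\lambda_G=\frac{G(Yq'_G)}{Gq'_G},\qquad W_G=Yq_G-\lambda_G(q_G-1). \tag{3}
$$

The number $\lambda_G$ is the Lagrange multiplier for (2): it makes $u\mapsto G\{Yq-\lambda_G(q-1)\}$ stationary at $u=h(G)$. For a candidate propensity $\tilde\pi$, form the augmented inverse weighted score with pseudo-outcome $W_G$:

$$
\nu(\tilde\pi,G)=AY+A\,\frac{1-\tilde\pi}{\tilde\pi}\,(W_G-m_G)+(1-A)m_G. \tag{4}
$$

Write $\nu_t(P)(Z)=\nu\{\pi(X),F_X\}$ and $\phi_t=\nu_t(P)-\psi_t(P)$. By (2), $GW_G=m_G$, so $\phi_t$ has mean zero. It is bounded under (A1)–(A3), and by (2) it coincides with expression (9) of Nabi et al.

**Theorem 1 (Non-parametric influence function)** *Under (A1)–(A3), $\phi_t$ is the non-parametric influence function of $\psi_t$ at $P$.*

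**Proof.** See Appendix A. □

Both theorems rest on the next lemma. We measure the error of a candidate $G$ on $J+3$ functions of $y$, none of which involves an estimated quantity:

$$
\mathcal G_x=\{\rho_1,\dots,\rho_J,\;Yq_{F_x},\;q'_{F_x},\;Yq'_{F_x}\},\qquad
\delta_x(G)=\max_{g\in\mathcal G_x}|(G-F_x)g|.
$$

**Lemma 1** *Assume (A1)–(A3) and fix $M\ge1$. There are constants $C,\delta_0>0$ with the following property. For any $x$, suppose that $\tilde\pi\in[1/M,1]$, $\|G\|\le M$, and $\delta=\delta_x(G)\le\delta_0$. Put $e=|\tilde\pi-\pi(x)|$ and $\Delta=\nu(\tilde\pi,G)-\nu\{\pi(x),F_x\}$. Then*

$$
|\Delta|\le C(\delta+e),\qquad |\mathbb E(\Delta\mid X=x)|\le C\delta(\delta+e). \tag{5}
$$

**Proof.** See Appendix A. □

### 4.1 Modeling and estimation of $P$

Following Nabi et al., we fit a logistic generalized additive model for $\pi$ and a single index model for $F_x$. With $\mathcal K_b(v)=\mathcal K(v/b)/b$, the latter fit is

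$$
\widehat F_xg=\frac{\sum_j A_j\,\mathcal K_{\hat b}\{(X_j-x)^\top\hat\beta\}\,g(Y_j)}{\sum_j A_j\,\mathcal K_{\hat b}\{(X_j-x)^\top\hat\beta\}}. \tag{6}
$$

The sums run over the training sample, which is also used to compute $\hat\pi$, $\hat\beta$, and $\hat b$. The kernel is Lipschitz, is supported on $[-1,1]$, and has order $r\ge1$. That is, $\int\mathcal K=1$ and $\int v^j\mathcal K(v)\,dv=0$ for $1\le j<r$. Let $b_n=n^{-1/(2r+1)}$, possibly multiplied by a power of $\log n$.

- **(M1)** $\|\hat\pi-\pi\|_{L_2}=O_P(n^{-2/5})$ and $\sup_x1/\hat\pi(x)=O_P(1)$.
- **(M2)** $X$ is bounded, $F_x$ depends on $x$ only through $x^\top\beta$, and $\hat\beta-\beta=O_P(n^{-1/2})$. Both $\hat b/b_n$ and $b_n/\hat b$ are $O_P(1)$.
- **(M3)** The index $U=X^\top\beta$ ranges over an interval $\mathcal U$. Let $f$ be $P(T=t)$ times the density of $U$ given $T=t$. On $\mathcal U$, $f$ is bounded away from zero. Moreover, $f$ and the functions $\mu_g(s)=\mathbb E\{g(Y)\mid T=t,U=s\}$, $g\in\mathcal G_x$, have $r$ derivatives there, bounded uniformly in $x$.
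- **(M4)** The integrals $\int_{-1}^{a}\mathcal K$ and $\int_{-a}^{1}\mathcal K$ are positive for $0\le a\le1$. At the endpoints of $\mathcal U$, the derivatives of $\mu_g$ of orders $1\le j<r/2$ vanish.

The rates in (M1) and (M2) are the inputs that Nabi et al. take from Horowitz and Mammen (2004) and Chiang and Huang (2012). The bound on $1/\hat\pi$ weakens a condition in Theorem 2 of the preprint. When the functions $g$ have uniformly bounded variation, integration by parts derives the smoothness of $\mu_g$ from the smoothness that Nabi et al. impose on the conditional distribution function.

Condition (M4) makes the treatment of boundary effects explicit. It holds automatically for a symmetric non-negative kernel, including the bi-weight kernel used in their application.

**Lemma 2** *Assume (A1), (M2)–(M4), and that $\pi$ is bounded away from zero. Put $\delta_i=\delta_{X_i}(\widehat F_{X_i})$. For each $k$,*

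$$
\max_{i\in\mathcal I_k}\|\widehat F_{X_i}\|=O_P(1),\qquad
\max_{i\in\mathcal I_k}\delta_i=o_P(1),\qquad
\frac1{n_k}\sum_{i\in\mathcal I_k}\delta_i^2=o_P(n^{-1/2}). \tag{7}
$$

**Proof.** See Appendix B. □

### 4.2 Estimation of $\mathbb E[Y(t)]$

For $i\in\mathcal I_k$, let $\hat\nu_i$ be the score $\nu\{\hat\pi(X_i),\widehat F_{X_i}\}$ evaluated at $Z_i$. Let $\hat\tau_k>0$ solve

$$
\sum_{i\in\mathcal I_k}\min(\hat\nu_i^2/\tau^2,\,1)=\log n_k. \tag{8}
$$

If there is no solution, any threshold may be used. The one-step, split sample, truncated estimator is

$$
\widetilde\psi_t=\frac1K\sum_{k=1}^K\frac1{n_k}\sum_{i\in\mathcal I_k}\operatorname{sign}(\hat\nu_i)\min(|\hat\nu_i|,\hat\tau_k).
$$

**Theorem 2** *Suppose that (A1)–(A3) and (M1)–(M4) hold for $t=0,1$. Then*

$$
\widetilde\psi_t-\psi_t(P)=\frac1n\sum_{i=1}^n\phi_t(Z_i)+o_P(n^{-1/2}). \tag{9}
$$

*In particular,*

$$
\sqrt n\{\widetilde\psi_t-\psi_t(P)\}\xrightarrow{D}\mathcal N\big(0,\mathbb E[\phi_t^2]\big),
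$$

$$
\sqrt n\big[(\widetilde\psi_1-\widetilde\psi_0)-\{\psi_1(P)-\psi_0(P)\}\big]\xrightarrow{D}\mathcal N\big(0,\mathbb E[(\phi_1-\phi_0)^2]\big).
$$

*Conditions (M2)–(M4) may be replaced by any conditions under which the training-sample fit satisfies (7).*

**Proof.** See Appendix C. □

**Remark 2** The uniform rate $(\log n/n)^{r/(2r+1)}$ used by Nabi et al. implies both bounds on $\delta_i$ in (7), for every $r\ge1$. The theorem thus asks less accuracy of the smoother. For example, it allows the boundary bias of order $b_n$ that the bi-weight smoother ordinarily has.

## 5 DISCUSSION

For a general tilt, the normalizing functional enters the score nonlinearly, which makes an exact remainder cumbersome. Identity (10) below avoids computing one. It shows that the leading effect of estimating the conditional law is the error in the normalizer times the error in the multiplier. Lipschitz bounds on these two quantities then suffice.

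Because Lemma 1 holds at each $x$ separately, we can condition on the held-out covariates. One second moment bound then handles bias and sampling error together, and the functions in $\mathcal G_x$ need no continuity in $x$.

## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

**Proof of Lemma 1.** Write $F=F_x$, $\pi=\pi(x)$, and $d=h(G)-h(F)$. By (A1) and (A2), $d=O(\delta)$ and, uniformly in $y$,

$$
q_G-q_F=d\,q'_F+O(\delta^2)=O(\delta),\qquad q'_G-q'_F=O(\delta).
$$

Hence

$$
m_G-m_F=G\{Y(q_G-q_F)\}+(G-F)(Yq_F)=O(\delta).
$$

In the same way, the numerator and denominator of $\lambda_G$ are within $O(\delta)$ of those of $\lambda_F$. For small $\delta_0$, (A3) then gives $\lambda_G-\lambda_F=O(\delta)$. Thus $W_G-W_F=O(\delta)$, and the first bound in (5) follows from (4).

Since $Fq_F=1$ and $F(Yq'_F)=\lambda_FFq'_F$,

$$
\begin{aligned}
FW_G-m_F&=F\{(Y-\lambda_G)(q_G-q_F)\}\\
&=d\,(\lambda_F-\lambda_G)\,Fq'_F+O(\delta^2)=O(\delta^2).
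\end{aligned} \tag{10}
$$

Taking conditional expectations in (4) now gives

$$
\mathbb E(\Delta\mid X=x)=\frac{\pi(1-\tilde\pi)}{\tilde\pi}(FW_G-m_F)+\frac{\tilde\pi-\pi}{\tilde\pi}(m_G-m_F), \tag{11}
$$

which is $O(\delta^2+\delta e)$. □

**Proof of Theorem 1.** Let $dP_\varepsilon=(1+\varepsilon S)\,dP$, where $S$ is bounded and has mean zero. Put $\nu_\varepsilon=\nu_t(P_\varepsilon)$. Along this path, $\delta$ and $e$ are $O(\varepsilon)$ uniformly in $x$. Since $\psi_t(P_\varepsilon)=\int\nu_\varepsilon\,dP_\varepsilon$, Lemma 1 gives

$$
\psi_t(P_\varepsilon)-\psi_t(P)=\mathbb E(\nu_\varepsilon-\nu_0)+\varepsilon\,\mathbb E(S\nu_\varepsilon)=\varepsilon\,\mathbb E(S\phi_t)+O(\varepsilon^2).
$$

Such scores $S$ are dense among the mean-zero functions in $L_2(P)$, which identifies $\phi_t$ as the influence function. □

## APPENDIX B: PROOF OF LEMMA 2

By (M2), it suffices to work, for each fixed $L$, on the event that $(\hat\beta,\hat b)$ belongs to

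$$
\Theta_n=\{(\alpha,b):|\alpha-\beta|\le Ln^{-1/2},\ b_n/L\le b\le Lb_n\}.
$$

Constants may depend on $L$. For given $x$ and $(\alpha,b)\in\Theta_n$, put $s=x^\top\beta$ and $w=A\,\mathcal K_b\{(X-x)^\top\alpha\}$. Let $\mathbb P$ denote the average over the training sample. At $(\alpha,b)=(\hat\beta,\hat b)$,

$$
(\widehat F_x-F_x)g=\frac{\mathbb P[w\{g(Y)-\mu_g(s)\}]}{\mathbb Pw},\qquad
\|\widehat F_x\|\le\frac{\mathbb P|w|}{|\mathbb Pw|}. \tag{12}
$$

Throughout $\Theta_n$, $w$ is $O(1/b_n)$ and vanishes outside the event $B=\{A=1,\ |U-s|\le Cb_n\}$. This event has probability $O(b_n)$.

*The averages are close to their means.* Let $\xi$ be any of the summands in (12), with $g\in\mathcal G_x$. Both $|\xi|$ and its variance are $O(1/b_n)$, so Bernstein's inequality gives

$$
P(|\mathbb P\xi-\mathbb E\xi|>z)\le2\exp(-c\,nb_nz^2),\qquad 0<z\le1.
$$

Also, $\xi$ is Lipschitz in $(\alpha,b)$ with constant $O(b_n^{-2})=O(n)$. Take an $n^{-2}$-net of $\Theta_n$ with $O(n^{2p+2})$ points. Let $z$ be a large multiple of $a_n=\{\log n/(nb_n)\}^{1/2}$, and take a union bound over the net, the summands, and the held-out covariates, which are independent of the training sample. With probability tending to one, all averages in (12) are within $O(a_n)$ of their means, simultaneously over $\Theta_n$ and the held-out covariates.

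*The means.* Clearly $\mathbb E|w|=O(1)$. Replacing $\alpha$ by $\beta$ changes $w$ by $O(n^{-1/2}b_n^{-2})$, and only on $B$. It therefore changes $\mathbb Ew$ by $O(n^{-1/2}/b_n)=o(1)$.

In the mean of the first numerator in (12), conditioning on $(X,T)$ replaces $g(Y)-\mu_g(s)$ by $\mu_g(U)-\mu_g(s)$, which is $O(b_n)$ on $B$. Replacing $\alpha$ by $\beta$ therefore changes that mean by only $O(n^{-1/2})=O(a_n)$.

At $\alpha=\beta$, these two means are

$$
\int\mathcal K(v)f(s+bv)\,dv
\quad\text{and}\quad
\int\mathcal K(v)f(s+bv)\{\mu_g(s+bv)-\mu_g(s)\}\,dv,
$$

where the integrals are over $\{v:s+bv\in\mathcal U\}$. For large $n$, the first is bounded away from zero by (M3) and (M4). If $s$ is at least $b$ from both endpoints, the second is $O(b^r)$, by Taylor expansion at $v=0$ and the order of the kernel. Otherwise it is $O(b^{r/2})$, by (M4) and Taylor expansion of $\mu_g$ at the nearby endpoint.

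*Conclusion.* Let $E_i$ indicate that $X_i^\top\beta$ is within $Lb_n$ of an endpoint. Since $f$ is bounded and $\pi$ is bounded below, $P(E_i=1)=O(b_n)$. By (12), with probability tending to one,

$$
\|\widehat F_{X_i}\|\le C,\qquad \delta_i\le C\big(a_n+b_n^r+b_n^{r/2}E_i\big)\qquad\text{for all }i\in\mathcal I_k.
$$

The average of the $\delta_i^2$ is thus $O_P(a_n^2+b_n^{r+1})$. Up to logarithms, these terms are $n^{-2r/(2r+1)}$ and $n^{-(r+1)/(2r+1)}$. Both exponents exceed $1/2$ in magnitude, which proves (7). □

## APPENDIX C: PROOF OF THEOREM 2

Fix $t$ and $k$. Let $\mathcal D$ consist of the split assignments, the training sample, and the held-out covariates. Put

$$
e_i=|\hat\pi(X_i)-\pi(X_i)|,\qquad R=\frac1{n_k}\sum_{i\in\mathcal I_k}(\delta_i^2+e_i^2).
$$

By (7), (M1), and Markov's inequality given the training sample, $R=o_P(n^{-1/2})$. Also by (7) and (M1), for large $M$ and $n$ there is a $\mathcal D$-measurable event, of probability as close to one as we wish, on which Lemma 1 applies at every held-out covariate. We work on this event.

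*Estimated scores.* Given $\mathcal D$, the differences $\Delta_i=\hat\nu_i-\nu_t(P)(Z_i)$, $i\in\mathcal I_k$, are independent. Lemma 1 bounds their means and variances, so

$$
\mathbb E\bigg[\Big(\frac1{n_k}\sum_{i\in\mathcal I_k}\Delta_i\Big)^2\,\bigg|\,\mathcal D\bigg]\le C\Big(R^2+\frac R{n_k}\Big)=o_P(n^{-1}).
$$

Their average is therefore $o_P(n^{-1/2})$.

*Truncation.* Each truncated score contributes exactly 1 to the sum in (8). Hence at most $\log n_k$ scores are changed. If (8) has no solution, then by continuity in $\tau$ fewer than $\log n_k$ scores are nonzero, and the same count holds. Lemma 1 gives $|\hat\nu_i|\le C$, so truncation changes the split average by at most $C\log(n_k)/n_k$.

*Combining the splits.* We have shown that

$$
\widetilde\psi_t-\psi_t(P)=\frac1K\sum_{k=1}^K\frac1{n_k}\sum_{i\in\mathcal I_k}\phi_t(Z_i)+o_P(n^{-1/2}).
$$

Each inner average is $O_P(n^{-1/2})$, so the weights $1/K$ may be replaced by $n_k/n$. This gives (9). The central limit theorem, applied to $\phi_t$ and to $\phi_1-\phi_0$, completes the proof. □

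## APPENDIX D: THE ROLE OF UNIFORMITY

In both examples, $X$ is uniform on $(0,1)$ and $T$ is a fair coin independent of $(X,Y)$.

**An unbounded tilt can give infinite variance.** Let $Y$ be Bernoulli with mean $X$. Take

$$
q=u(x+y)/x^2,\qquad \rho=(x,y),\qquad H(z_1,z_2)=z_1^2/(z_1+z_2).
$$

Then (2) holds, $\partial_u^2q=0$, $F_xq'_{F_x}=2/x$, and $\nabla H$ is bounded on $\{z_1>0,z_2\ge0\}$. However,

$$
W_{F_x}-m_{F_x}=\frac{x+Y}{2x}\Big(Y-\frac{1+x}2\Big)
$$

has conditional second moment at least $(1-x^2)^2/(16x)$. Thus $\mathbb E[\phi_t^2]=\infty$.

**A nonzero denominator is not enough.** Let $Y=\pm1$ have conditional mean $a(x)=\exp[-1/\{x(1-x)\}]$. For $|u|\le2$, put

$$
\Gamma(u)=u+\tfrac14|u|^{6/5},\qquad q=1+\tfrac18u\{y-\Gamma(u)\},\qquad \rho=y,\qquad H=\Gamma^{-1}.
$$

Use $\hat\pi=1/2$, $\hat\beta=1$, the bi-weight kernel, and $\hat b=n^{-1/5}$. All hypotheses of Theorem 2 hold, except that $F_xq'_{F_x}=-u\Gamma'(u)/8$, at $u=H\{a(x)\}$, is nonzero without being bounded away from zero.

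Write $\hat a=\widehat F_xY$, which is almost surely nonzero whenever it is defined. Put $\Phi(z)=z+H(z)(1-z^2)/8$. Substituting $G=\widehat F_x$ in (3) gives

$$
m_G=\Phi(\hat a),\qquad W_G=\Phi(\hat a)+\Phi'(\hat a)(Y-\hat a).
$$

The scores are therefore bounded. By (11), their conditional bias at $x$ is

$$
\tfrac1{16}(1-\hat a^2)D+O\{(\hat a-a)^2\},\qquad D=H(\hat a)+H'(\hat a)(a-\hat a)-H(a).
$$

Concavity of $H$ gives $D\ge0$. At $a=0$ we have $D=H'(\hat a)|H(\hat a)|^{6/5}/20$. Since $D$ is Lipschitz in $a$, and $a(x)\le1/n$ for $x\le1/\log n$, it follows that $D\ge c|\hat a|^{6/5}-C/n$ for such $x$.

Given the training covariates and treatments, $\hat a$ is a weighted mean of independent signs whose variances are bounded below. With probability tending to one, it has $O(n^{4/5})$ nonzero weights, each $O(n^{-4/5})$. Its conditional standard deviation is then of order $n^{-2/5}$. The Berry–Esseen inequality gives $P(|\hat a|\le n^{-2/5}/\log n)\to0$, uniformly in $x$.

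Consequently, with probability tending to one, at least $n_k/(2\log n)$ held-out points have both $X_i\le1/\log n$ and $|\hat a|>n^{-2/5}/\log n$. Lemma 2 controls the errors $\hat a-a$, so the average conditional bias is at least

$$
c\,n^{-12/25}(\log n)^{-11/5}-o_P(n^{-1/2}).
$$

Because the scores are bounded, sampling error and truncation contribute $O_P(n^{-1/2})$. Hence $\sqrt n\{\widetilde\psi_t-\psi_t(P)\}\to\infty$ in probability.

**A nonzero denominator is enough if $\nabla H$ is Lipschitz.** Differentiate (2) along the segment from $G$ to the point mass at $y$. This gives

$$
q_G(y)-1=-(Gq'_G)\,\nabla H(G\rho)^\top\{\rho(y)-G\rho\},
$$

and therefore

$$
W_G=Yq_G+G(Yq'_G)\,\nabla H(G\rho)^\top(\rho-G\rho).
$$

This expression has no denominator, and it also defines $W_G$ when $Gq'_G=0$. If $\nabla H$ is Lipschitz, it shows that $W_F$ is bounded, that $W_G-W_F=O(\delta)$, and that

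$$
FW_G-m_F=d\,\{F(Yq'_F)-G(Yq'_G)\}+O(\delta^2)=O(\delta^2).
$$

The lower bound on $|F_xq'_{F_x}|$ was used only for these three facts. In this case, therefore, both theorems hold without it.
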